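# EXACT CONDITIONS FOR NONINFERIOR CONTROLS

Claude

*Autonomous unpublished manuscript*

In the theory of Chang [1], a control which is noninferior for several merit criteria satisfies a maximum principle with nonnegative weights, while the converse, for linear systems with convex data, requires positive weights. Extensions are given in [2], [3]. This paper determines the control sets for which the gap between necessary and sufficient conditions can be closed. The systems are linear and time-invariant, without state constraints. The criteria have the convex form (2), (3) below, which includes all convex quadratic functions of the state. There may be any number of inputs, each with values in a given compact set $V$. Three cases occur.

1. If $V$ is *thin*, as every finite set is, a finite chain of maximum conditions is necessary and sufficient. No other $V$ has this property in every problem.
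2. If $V$ is convex, a limiting form of Chang's sufficient condition is necessary and sufficient.
3. For every other $V$ there is a problem with two criteria, one quadratic and one linear, in which no Borel relation between the control and multipliers from a standard Borel space is necessary and sufficient.

The third case includes $V=\{0\}\cup[1,2]$, an actuator which is either off or above a minimum level. Its class of controls is operatively convex in the sense of [1]. The obstruction does not occur with one criterion. When only one pair of endpoints is considered, it first occurs with three.

Exact conditions were known for a single criterion under convexity hypotheses [4], and for Pareto optima of finite-dimensional convex programs [5]. The second case is a routine application of duality and is included to complete the classification. The chain in the first case follows the lexicographic method of Olech [6] and the facial reduction of Borwein and Wolkowicz [7]. Its new feature is a further reduction of the control set, which can detect noninferior controls that are inferior in the relaxed problem. In the third case, the closest result is that of Fijalkow et al. [8], who proved reachability undecidable for discrete-time linear systems whose control set is a finite union of affine subspaces. The construction below also borrows the execution of infinitely many steps in finite time [9], the coding of alternatives by binary variables [10], and the use of non-Borel sets to exclude characterizations [11].

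**Thin sets and representable sets.** Let $V$ be a nonempty compact subset of a Euclidean space, and $V^k$ its $k$th Cartesian power. The set $V$ is called *thin* if $\ell(V^k)$ contains no interval, for every $k$ and every real linear function $\ell$. Countable compact sets are thin, and so are powers of thin sets. A set containing a segment is not thin. Neither is the middle-third Cantor set, whose sum with itself is an interval.

A set is *representable* over $V$ if it has the form
$$\{\pi(w): w\in V^k,\ \alpha(w)=0\}$$
with $\pi$ and $\alpha$ affine. Representable sets are compact. They are closed under products, affine images and intersection with affine subspaces. Consequently, if $S_1,S_2$ are representable and $L$ is affine, then $S_1\cap L^{-1}(S_2)$ is representable.

**The control problem.** On a fixed interval $T=[0,t_2]$, consider
$$\dot x=Ax+Bu+f,\qquad x(0)=x_0,\qquad u(t)\in U. \tag{1}$$
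Here $x\in\mathbb R^n$, the set $U\subset\mathbb R^m$ is nonempty and compact, and $A,B,f$ are constant. The measurable controls form a complete separable metric space $\mathcal U$ under the $L^1$ distance. The criteria are
$$y_i(u)=\int_T[p_i(x)+q_i(u)]\,dt,\qquad i=1,\dots,N, \tag{2}$$
where $q_i$ is convex on $\mathbb R^m$ and
$$p_i(x)=P_i(Q_ix)+l_i\cdot x. \tag{3}$$
In (3), $P_i$ is strictly convex and continuously differentiable, and $Q_i$ is a matrix, possibly zero.

A control $\hat u$ is *inferior* if some control $u$ with the same terminal state has $y_i(u)\le y_i(\hat u)$ for all $i$, with at least one strict inequality. Otherwise it is *noninferior*. The set of noninferior controls, with all terminal states included, is denoted by $\mathcal N$.

An *exact rule* for $\mathcal N$ consists of a standard Borel space $\mathcal M$ and a Borel set $\mathcal B\subset\mathcal U\times\mathcal M$ such that
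$$u\in\mathcal N\quad\text{if and only if}\quad (u,\mu)\in\mathcal B\ \text{ for some }\mu\in\mathcal M. \tag{4}$$
The multiplier $\mu$ may be any countable collection of numbers, integrable functions, Radon measures and smooth verification functions. Finitely additive measures are not covered. The relation $\mathcal B$ may depend on the problem in any way.

An exact rule exists precisely when $\mathcal N$ is an *analytic* set, that is, the projection of a Borel set. Borel sets are analytic, and analytic sets are closed under finite intersections and under continuous images and preimages [12, §14].

**First variations and chains of multipliers.** Fix a control $\hat u$ with path $\hat x$, and put
$$H(\psi,C,x,w)=\psi\cdot(Ax+Bw+f)-\sum_i C_i[p_i(x)+q_i(w)].$$
A *multiplier along* $\hat u$ is a pair $(C,\psi)$, with $C\in\mathbb R^N$, such that
$$\dot\psi=-A^{\mathsf T}\psi+\sum_i C_i\nabla p_i(\hat x). \tag{5}$$
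It is determined by $C$ and $\psi(t_2)$, which may be chosen freely. Write
$$\Delta H(w,t)=H(\psi(t),C,\hat x(t),w)-H(\psi(t),C,\hat x(t),\hat u(t)).$$

For another control $u$ with path $x$, let $\xi=x-\hat x$. Split the increments of the criteria as
$$y_i(u)-y_i(\hat u)=Y_i(u)+e_i(u),\qquad e_i(u)=\int_T[p_i(x)-p_i(\hat x)-\nabla p_i(\hat x)\cdot\xi]\,dt. \tag{6}$$
Then $e_i\ge0$, with equality exactly when $Q_i\xi\equiv0$. Also $e_i=o(\|\xi\|_\infty)$. Integration of $d(\psi\cdot\xi)/dt$ gives
$$\psi(t_2)\cdot\xi(t_2)-C\cdot Y(u)=\int_T\Delta H(u(t),t)\,dt. \tag{7}$$
By (6) and (7), the inequality $\Delta H\le0$ with all $C_i>0$ is sufficient for noninferiority. This is the sufficient condition of [1] in the present setting.

Define the subspaces
$$W_i=\{w\in\mathbb R^m: Q_iA^kBw=0,\ k=0,\dots,n-1\}.$$

LEMMA 1. *If $u(t)-\hat u(t)\in W_i$ almost everywhere, then $e_i(u)=0$. The converse holds if $U$ is thin or $m=1$.*

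*Proof.* The first assertion follows from variation of constants and the Cayley–Hamilton theorem. For the converse, start from $Q_i\xi\equiv0$. Whenever $Q_iA^k\xi\equiv0$, differentiation gives
$$Q_iA^{k+1}\xi=-Q_iA^kB(u-\hat u)\quad\text{a.e.} \tag{8}$$

Let $U$ be thin. Each component of the left side is continuous and vanishes at $t=0$. Its values lie in a compact set $\ell(U^2)$ containing no interval. Both sides of (8) therefore vanish, and induction on $k$ applies.

Let $m=1$ and $W_i\ne\mathbb R$. Equation (8) holds for the first $k$ with $Q_iA^kB\ne0$, so $|u-\hat u|\le\text{const}\,|\xi|$. Gronwall's inequality gives $\xi\equiv0$, and hence $u=\hat u$. ∎

Given multipliers $(C^1,\psi^1),\dots,(C^s,\psi^s)$ along $\hat u$, let $I_j$ be the set of $i$ such that $C_i^l\ne0$ for some $l\le j$, with $I_0=\varnothing$. Put $U_1(t)=U$ and
$$U_{j+1}(t)=\{w\in U_j(t):\ \Delta H^j(w,t)=0,\ \ w-\hat u(t)\in W_i\text{ for all }i\in I_j\}. \tag{9}$$
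The multipliers form a *chain* for $\hat u$ if

(a) for each $i$, the sequence $C_i^1,\dots,C_i^s$ has a nonzero term, and its first nonzero term is positive;

(b) for each $j$ and almost every $t$, $\Delta H^j(w,t)\le0$ for all $w\in U_j(t)$.

Thus $\hat u$ maximizes successive Hamiltonians over decreasing sets, and every criterion eventually receives a positive weight.

**Exact conditions for thin and convex control sets.**

THEOREM 1. *For any compact $U$, every noninferior control has a chain of length at most $n+N$. Conversely, a control which has a chain is noninferior if $U$ is thin, or if $N=1$, or if $m=1$.*

*Proof.* Let $\mathcal U_j$ be the set of controls with $u(t)\in U_j(t)$ almost everywhere. It contains $\hat u$. By Lemma 1, $e_i=0$ on $\mathcal U_j$ for $i\in I_{j-1}$.

Suppose that $\hat u$ is noninferior. Assume that $j-1$ multipliers have been found which satisfy (b), and that the first nonzero weight of each $i\in I_{j-1}$ is positive. Assume also that $I_{j-1}\ne\{1,\dots,N\}$. A further multiplier will be constructed.

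Put $Z(u)=(\xi(t_2),Y(u))$. By (7), each component of $Z(u)$ is the integral of a bounded function of $u(t)$ and $t$. Let $u,v\in\mathcal U_j$ and $0<\epsilon<1$. Lyapunov's theorem [13] gives a set of measure $\epsilon t_2$ such that the control $u_\epsilon$, equal to $u$ on this set and to $v$ elsewhere, satisfies
$$Z(u_\epsilon)=\epsilon Z(u)+(1-\epsilon)Z(v). \tag{10}$$
Hence $K=Z(\mathcal U_j)$ is convex. Define
$$O=\{(0,Y):\ Y_i=0\text{ for }i\in I_{j-1},\ \ Y_i<0\text{ for }i\notin I_{j-1}\}.$$

The sets $K$ and $O$ are disjoint. Indeed, if $Z(u)\in O$, apply (10) with $v=\hat u$. The control $u_\epsilon$ has the same terminal state as $\hat u$, and its path differs from $\hat x$ by $O(\epsilon)$. The criteria in $I_{j-1}$ are unchanged. Every other criterion changes by $\epsilon Y_i(u)+o(\epsilon)$, which is negative for small $\epsilon$. This contradicts noninferiority.

Disjoint nonempty convex sets in finite dimensions can be separated by a hyperplane which does not contain both [14, Theorem 11.3]. Since $0\in K\cap\overline O$, there is a linear function
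$$F(\xi,Y)=\psi^j(t_2)\cdot\xi-C^j\cdot Y$$
which is nonpositive on $K$, nonnegative on $O$, and not identically zero on $K\cup O$. Its coefficients define the next multiplier. Nonnegativity on $O$ gives $C_i^j\ge0$ for $i\notin I_{j-1}$. Nonpositivity on $K$, together with (7) and measurable selection, gives (b).

The linear functions belonging to the earlier multipliers vanish on $K$, by (7) and (9). They vanish on $O$ by the definition of $I_{j-1}$. Thus $F$ is linearly independent of them. The construction must stop after at most $n+N$ steps, and it stops only when every index belongs to $I_j$. The result is a chain.

For the converse, let $u$ have the same terminal state as $\hat u$, with $y_i(u)\le y_i(\hat u)$ for all $i$. Then $Y_i(u)\le0$ by (6). Assume inductively that $u\in\mathcal U_j$ and $Y_i(u)=0$ for $i\in I_{j-1}$. Conditions (a), (b) and (7) yield
$$0\le-C^j\cdot Y(u)=\int_T\Delta H^j(u(t),t)\,dt\le0.$$
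Therefore $\Delta H^j(u(t),t)=0$ almost everywhere, and $Y_i(u)=0$ for $i\in I_j$. For these $i$, equation (6) forces both $y_i(u)=y_i(\hat u)$ and $e_i(u)=0$.

If $U$ is thin or $m=1$, Lemma 1 gives $u\in\mathcal U_{j+1}$, and the induction continues until all criteria are equal. If $N=1$, the argument ends at the first nonempty $I_j$, and the converse in Lemma 1 is not needed. ∎

The first multiplier may have all weights zero, contrary to the statement of [1, Theorem 2]. For example, let $U$ be the unit disk, $\dot x=u_1$ and $y=\int u_2\,dt$. The control $(1,0)$ is the only one reaching $x_0+t_2$, and it maximizes $H$ only when $C=0$. Condition (a) replaces the assertion of normality.

*Example.* On $[0,1]$, with $x(0)=0$, let
$$\dot x_1=v_1,\qquad \dot x_2=x_1-v_2,\qquad y_1=\int x_2^2\,dt,\qquad y_2=-\int x_1\,dt. \tag{11}$$
The control $v=0$ has a chain of length two. Take $C^1=(1,0)$ and $\psi^1=0$. Then (9) imposes $v_1=v_2=0$, so any multiplier with $C^2=(0,1)$ completes the chain. For inputs in $\{-1,0,1\}$, this control is therefore noninferior.

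For inputs in $[-1,1]$ it is inferior to $v_1=1-2t$, $v_2=t(1-t)$. Since $H$ is affine in $v$, no single maximum condition with positive weights holds in either problem.

If $V$ is not thin, choose an affine $\ell$ with $\ell(V^k)\supset[-1,1]$. Put $v_1=\ell(u')$ and $v_2=\ell(u'')$ in (11), with $u',u''\in V^k$. The same calculation gives an inferior control with a chain. Thinness is thus necessary for the chain condition to be sufficient in every problem over $V$.

THEOREM 2. *Let $U$ be convex. A control $\hat u$ is noninferior if and only if, for every $\epsilon>0$, there are a control $u$ and a multiplier $(C,\psi)$ along $u$ such that all $C_i\ge1$, the control $u(t)$ maximizes $H$ over $U$ almost everywhere, and*
$$C\cdot[y(\hat u)-y(u)]-\psi(t_2)\cdot[\hat x(t_2)-x(t_2)]\le\epsilon. \tag{12}$$

*Proof.* Write $x_v$ for the path of $v$, and put
$$\Phi(v;C,\gamma)=C\cdot[y(v)-y(\hat u)]-\gamma\cdot[x_v(t_2)-\hat x(t_2)].$$
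By (6) and (7), applied along $u$, the maximum condition implies that $u$ minimizes $\Phi(\,\cdot\,;C,\psi(t_2))$. By (12), the minimum is at least $-\epsilon$. If $v$ has the terminal state of $\hat u$ and is no worse in any criterion, it follows that $\sum_i[y_i(\hat u)-y_i(v)]\le\epsilon$. Since $\epsilon$ is arbitrary, $\hat u$ is noninferior.

Conversely, let $\hat u$ be noninferior. The supremum of $\Phi$ over $C_i\ge1$ and all $\gamma$ is zero when $v$ has the same terminal state and criteria as $\hat u$. Otherwise it is infinite. The set $\mathcal U$ is convex and weakly compact in $L^2$. The function $\Phi$ is convex and weakly lower semicontinuous in $v$, and affine in $(C,\gamma)$. The minimax theorem [15] gives $(C,\gamma)$ with $\min_v\Phi\ge-\epsilon$. A minimizer satisfies (12), and satisfies the maximum principle for a free right end with $\psi(t_2)=\gamma$ [13]. ∎

Both theorems give rules of the form (4). In Theorem 2, let $\epsilon$ run through a sequence tending to zero. Each of the resulting conditions on $(\hat u,u,C,\psi(t_2))$ is closed.

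In Theorem 1, the functions $\psi^j$ depend continuously on $\hat u$ and the vectors $(C^j,\psi^j(t_2))$. For given sets $I_j$, the values of $\hat u(t)$, the $C^j$ and the $\psi^j(t)$ at which (b) fails form a $\sigma$-compact set. Indeed, this is a finite union of projections along $w\in U$ of sets defined by continuous equations and a strict inequality. The time spent in a Borel set is a Borel function on $L^1$, so the chain condition is Borel.

**Control sets with no exact condition.**

THEOREM 3. *Let $V$ be compact and neither thin nor convex. There is a problem* (1), (2) *with $U=V^k$ and $N=2$ for which $\mathcal N$ has no exact rule. One criterion is convex quadratic in the state, and the other is linear in the state.*

Three lemmas precede the proof. The first expresses alternatives between linear equations by means of $V$. The second describes a recursion with a non-Borel set of limits. The third carries out the recursion in finite time.

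LEMMA 2. *Let $V$ be neither thin nor convex. Let $S\subset\mathbb R^d$ be a finite union of affine subspaces, and let $K\subset S$ be bounded. There is a representable set $S'$ with $K\subset S'\subset S$.*

*Proof.* Some line meets $V$ in a nonconvex set. A suitable affine image of this intersection is a representable set $E\subset\mathbb R$ which contains $0$ and $1$ and no point between them. Hence
$$\{0,1\}=\{\delta\in E:(1-\delta)\min E+\delta\max E\in E\}$$
is representable.

Since $V$ is not thin, there is a representable $D\subset\mathbb R$ with $\min D=0$ and $D\supset[\gamma-1,\gamma+1]$ for some $\gamma$. The set
$$G=\{((d_1-d_2)/2,\delta):\ d_1,d_2\in D,\ \delta\in\{0,1\},\ d_1+d_2=2\gamma\delta\}$$
is representable. It contains $[-1,1]\times\{1\}$, and its only point with $\delta=0$ is $(0,0)$.

Describe the $j$th of the $J$ subspaces of $S$ by affine equations $\alpha_{jl}(z)=0$, scaled so that $|\alpha_{jl}|\le1$ on $K$. Choose $M$ with $K\subset[-M,M]^d$. Let $S'$ consist of the points $z\in(M(D-\gamma))^d$ for which there are $\delta_j\in\{0,1\}$ satisfying
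$$\sum_j\delta_j=J-1,\qquad (\alpha_{jl}(z),\delta_j)\in G\quad\text{for all }j,l.$$
This set is representable. One $\delta_j$ must vanish, so $S'\subset S$. For $z\in K$, set $\delta_j=0$ for one subspace containing $z$ and $\delta_j=1$ for the others. This shows that $K\subset S'$. ∎

Let $\omega=(\sigma,\kappa,\nu,\theta,\lambda)\in\mathbb R^5$. Define $R$ to be the set of pairs $(\omega,\omega')$ which satisfy
$$\sigma'=\sigma/3,\qquad\kappa'=(\kappa+\sigma)/3,$$
and one of the following:

(R1) $\ \nu'=\nu/3,\quad\theta'=\theta,\quad\lambda'\in\{\lambda,\lambda+\sigma\}$;

(R2) $\ \nu=\kappa,\quad\nu'=2\nu/3,\quad\theta'=\theta,\quad\lambda'=\lambda+\sigma$;

(R3) $\ \nu=\kappa,\quad\nu'=(2\nu+\sigma)/3,\quad\theta'=\theta/2,\quad\lambda'=\lambda+\sigma$.

Thus $R$ is a union of four linear subspaces. A *run* is a finite or infinite sequence with $\omega_1=(\frac13,\frac13,\frac13,1,0)$ and $(\omega_k,\omega_{k+1})\in R$. Let $\Lambda$ be the set of $\lambda$ such that some infinite run converges to $(0,0,0,0,\lambda)$.

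LEMMA 3. *Every run lies in $[0,1]^5$, has $\sigma_k>0$, and satisfies $\sum_k\|\omega_{k+1}-\omega_k\|_\infty\le5/2$. The set $[0,1]\setminus\Lambda$ is not analytic.*

*Proof.* Along a run,
$$\sigma_k=3^{-k},\qquad\kappa_k=k3^{-k},\qquad\nu_k=g_k3^{-k},$$
with integers $1\le g_k\le2k-1$. Rule (R1) leaves $g_k$ unchanged. Rules (R2) and (R3) are available only when $g_k=k$, and replace it by $2k$ and $2k+1$, respectively. At step $k$, each coordinate other than $\theta$ changes by at most $2k3^{-k}$. The sum of these bounds is $3/2$, and $\theta$ decreases by at most $1$ in all. The first assertions follow.

Call a sequence with $k_0=1$ and $k_{j+1}\in\{2k_j,2k_j+1\}$ a *path*. The coordinate $\theta$ tends to zero exactly when (R3) is used infinitely often. In that case the steps using (R2) or (R3) form a path with infinitely many odd terms. At these steps $\lambda$ must increase by $3^{-k}$, while at all other steps the increase is optional. Expansions in base three with digits $0,1$ are unique. Therefore, for any set $\Gamma$ of positive integers,
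$$\sum_{k\in\Gamma}3^{-k}\in\Lambda\quad\Longleftrightarrow\quad\Gamma\text{ contains a path with infinitely many odd terms}. \tag{13}$$

A *tree* is a set of finite sequences of nonnegative integers which is closed under taking initial segments. The trees with no infinite branch form a nonanalytic subset of the space of trees [12, Theorem 27.1].

Code $(j_1,\dots,j_l)$ by the odd integer with binary expansion $1\,0^{j_1}1\cdots0^{j_l}1$. Given a tree, let $\Gamma$ consist of the codes of its members and all even positive integers. The terms of a path are the initial segments of an infinite binary string. If infinitely many terms are odd, these odd terms code the initial segments of one infinite sequence of integers, and every infinite sequence arises in this way.

By (13), the continuous map sending a tree to $\sum_{k\in\Gamma}3^{-k}$ takes its value in $\Lambda$ exactly when the tree has an infinite branch. Hence $[0,1]\setminus\Lambda$ cannot be analytic. ∎

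Now let $z=(a,b,c,r)\in\mathbb R^5\times\mathbb R^5\times\mathbb R\times\mathbb R^3$ and $\eta=r_1+r_2+r_3$. Consider absolutely continuous paths on $[0,10]$ satisfying two requirements at almost every time. First, for some index $j$ modulo $3$,
$$r_j=0,\qquad\dot r_{j+1}=-1,\qquad\dot r_{j+2}\in\{0,1\}. \tag{14}$$
Second, one of the following holds:

(M1) $\ c=\eta,\quad\dot b=0$;

(M2) $\ \dot a=\dot b=0,\quad\dot c=-1,\quad(b,a)\in R$;

(M3) $\ c=-\eta,\quad\dot a=0$;

(M4) $\ \dot a=\dot b=0,\quad\dot c=1,\quad a=b$.

These requirements confine $(z,\dot z)$ to a finite union $S_0$ of affine subspaces. The vector $b$ holds the current term of a run, and $a$ holds the next. The point $r$ travels around a triangle of size $\eta$, and cannot continue to do so after the triangle has shrunk to a point.

Define the endpoints
$$\begin{aligned}
z_{\rm in}&:\quad a=b=\omega_1,&&c=1,&&r=(0,1,0),\\
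z^\lambda&:\quad a=b=(0,0,0,0,\lambda),&&c=0,&&r=0.
\end{aligned}$$

LEMMA 4. *A solution of $(z,\dot z)\in S_0$ joins $z_{\rm in}$ to $z^\lambda$ on $[0,10]$ if and only if $\lambda\in\Lambda$. In that case a solution exists with all coordinates of $z$ and $\dot z$ in $[-1,1]$.*

*Proof.* Take a run converging to $(0,0,0,0,\lambda)$. The $k$th cycle starts with $a=b=\omega_k$ and $c=\eta=2^{1-k}$. It consists of four motions, all at unit speed in the maximum norm:

- Under (M1), move $a$ to $\omega_{k+1}$, and then lower $c$ and $\eta$ together to $2^{-k}$.
- Under (M2), lower $c$ to $-2^{-k}$.
- Under (M3), move $b$ to $\omega_{k+1}$.
- Under (M4), raise $c$ to $2^{-k}$.

The cycle lasts $2\|\omega_{k+1}-\omega_k\|_\infty+5\cdot2^{-k}$. By Lemma 3 the total is at most $10$. Any surplus time is spent at the beginning, with $a,b,c,\eta$ at rest under (M1).

This defines $\eta>0$ on $[0,10)$, with $\dot\eta\in\{0,-1\}$. To define $r$, start with $j=1$ in (14) and use $\dot r_{j+2}=1+\dot\eta$. Replace $j$ by $j+1$ when $r_{j+1}$ reaches zero. A stage beginning at time $t$ lasts $\eta(t)$, so the stages do not accumulate before time $10$. Since $0\le r_i\le\eta\to0$, the path ends at $z^\lambda$.

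Conversely, take any solution with these endpoints. Almost everywhere on the set $\{r_j=0\}$ one has $\dot r_j=0$. Thus (14) makes $\eta$ nonincreasing, and $\eta\ge0$ by its terminal value.

Each $r_i$ is nonnegative. Suppose, for example, that $r_2<0$ on a maximal open interval, so that $r_2$ vanishes at both ends. By (14) and continuity, $r_1r_3=0$ throughout the interval, while $r_1+r_3=\eta-r_2>0$. By connectedness, the same one of $r_1,r_3$ vanishes throughout. Then either $\dot r_2=-1$ almost everywhere or $\dot r_2\ge0$ almost everywhere. In both cases $r_2$ is monotone on the interval, a contradiction. The other indices are treated in the same way.

If $\eta$ vanished before time $10$, it would follow that $r\equiv0$ on a final interval, contrary to (14). Hence $\eta>0$ on $[0,10)$, and the sets
$$F_\pm=\{t\in[0,10):c(t)=\pm\eta(t)\}$$
are disjoint and relatively closed. Put $s_1=0\in F_+$. As long as such points exist, let $s_k'$ be the first point of $F_-$ after $s_k$, and let $s_{k+1}$ be the first point of $F_+$ after $s_k'$.

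On $[s_k,s_k')$, alternative (M3) is unavailable, so $b$ is constant. Between the last point of $F_+$ before $s_k'$ and $s_k'$ itself, only (M2) and (M4) are available. There $a$ is constant too, and $c$ passes from a positive to a negative value. Thus (M2) holds on a set of positive measure, and
$$(b(s_k),a(s_k'))\in R.$$
Likewise $a$ is constant on $[s_k',s_{k+1})$, and the final passage from $F_-$ to $F_+$ uses (M4). This gives $b(s_{k+1})=a(s_k')$. The points $b(s_k)$ therefore form a run.

If the succession of times stopped, either $a$ or $b$ would remain equal to a term of a run until time $10$. Its first coordinate would be positive, contrary to the terminal condition. The succession is therefore infinite. Its limit is $10$, since an earlier limit would belong to both $F_+$ and $F_-$. Hence $b(s_k)\to(0,0,0,0,\lambda)$, and $\lambda\in\Lambda$. ∎

*Proof of Theorem 3.* Take $t_2=10$ and adjoin two coordinates, writing $X=(z,\tau,\phi)$. Let $S$ be the set of pairs $(X,\dot X)$ with $\dot\tau=1$ which satisfy one of
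$$\phi=\tau;\qquad\phi=10-\tau;\qquad\phi=0\ \text{ and }\ (z,\dot z)\in S_0. \tag{15}$$
This is a finite union of affine subspaces. Put $X_{\rm in}=(z_{\rm in},0,0)$ and $X^\lambda=(z^\lambda,10,0)$.

Along a solution from $X_{\rm in}$ to $X^\lambda$, the continuous function $\phi$ takes its value in $\{0,t,10-t\}$ and vanishes at both ends. Hence either $\phi\equiv0$ or $\phi=\min(t,10-t)$. Its integral is $0$ or $25$, respectively.

By Lemma 4, a solution of the first kind exists exactly when $\lambda\in\Lambda$. A solution of the second kind exists for every $\lambda\in[0,1]$, since $z$ may then move linearly between its endpoints. In both cases the solution can be chosen with $(X,\dot X)$ in the bounded set $K=S\cap[-10,10]^{32}$.

Lemma 2 gives affine maps $\pi_0,\pi_1,\alpha$ with
$$K\subset\{(\pi_0(w),\pi_1(w)):w\in V^k,\ \alpha(w)=0\}\subset S.$$
Consider the linear system with state $(X,\chi)$ and initial state $(X_{\rm in},0)$:
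$$\dot X=\pi_1(u),\qquad\dot\chi=(\pi_0(u)-X,\ \alpha(u)),\qquad u(t)\in V^k. \tag{16}$$
Its criteria are
$$y_1=\int_T|\chi|^2\,dt,\qquad y_2=\int_T\phi\,dt. \tag{17}$$
If $y_1(u)=0$, then $\chi\equiv0$, and so $(X,\dot X)\in S$ almost everywhere. Conversely, by Filippov's selection lemma [13], every path from $X_{\rm in}$ with $(X,\dot X)\in K$ comes from a control with $y_1=0$.

Let $\mathcal P$ be the closed set of controls with $y_1=0$ and $y_2=25$ which end at $(X^\lambda,0)$ for some $\lambda\in[0,1]$. The map $u\mapsto\lambda(u)$ is continuous from $\mathcal P$ onto $[0,1]$.

Any control superior to $u\in\mathcal P$ must have $y_1=0$ and $y_2<25$, and therefore $y_2=0$. Such a control, with the same terminal state, exists exactly when $\lambda(u)\in\Lambda$. Thus
$$\lambda(\mathcal N\cap\mathcal P)=[0,1]\setminus\Lambda. \tag{18}$$
An exact rule would make the left side analytic, contrary to Lemma 3. ∎

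COROLLARY. *Let $V$ be nonempty and compact. Every problem* (1)–(3) *with $U=V^k$, for arbitrary $k$, $n$ and $N$, has an exact rule if and only if $V$ is thin or convex.*

Convexity of the $q_i$ cannot be omitted in the convex case. Apply Theorem 3 to $V=\{0,1\}\times[0,1]$, and enlarge each binary input $u_j$ to the interval $[0,1]$. Add $\sum_j u_j(1-u_j)$ to the integrand of $y_1$. The controls with $y_1=0$ are unchanged, so (18) holds for a problem whose control set is a cube.

**A single pair of endpoints.** A rule of the form (4) applies to all terminal states together, as the maximum principle does. If a different rule is permitted for each terminal state, the obstruction appears one criterion later.

THEOREM 4. *Prescribe both endpoints, and let $\mathcal N_0$ be the set of noninferior controls joining them.*

(a) *If $N\le2$, then $\mathcal N_0$ is a $G_\delta$ set for every compact $U$, and so has an exact rule.*

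(b) *If $V$ is compact and neither thin nor convex, there is a problem with $U=V^k$, three convex quadratic criteria and one pair of endpoints for which $\mathcal N_0$ has no exact rule.*

*Proof.* For (a), it suffices to take $N=2$. The controls joining the endpoints form a closed set, on which $y$ is continuous. Let $\mathcal Y\subset\mathbb R^2$ be its image. It is enough to show that the points inferior to some point of $\mathcal Y$ form an $F_\sigma$ set.

The points which exceed a point of $\mathcal Y$ in both coordinates form an open set $\mathcal O$. Call a level $h$ exceptional if there are $s'<s$ with $(s',h)\in\mathcal Y$ and $(s,h)\notin\mathcal O$. Assign to it a rational number in $(s',s)$. Two exceptional levels $h<h_*$ cannot receive the same number, for then $s'<s_*$ and $(s_*,h_*)\in\mathcal O$. There are thus only countably many exceptional levels, and the same holds with the coordinates interchanged. The inferior points form the union of $\mathcal O$ and countably many horizontal and vertical open half-lines. This is an $F_\sigma$ set.

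For (b), observe that $S$ is unchanged when the same number is added to the fifth coordinates of $a$ and $b$. Let $\Pi$ be the linear map which replaces these two coordinates of $X$ by their difference. In place of (16), use the state $(\Pi X,\chi)$, with
$$\frac{d}{dt}\Pi X=\Pi\pi_1(u),\qquad\dot\chi=(\Pi\pi_0(u)-\Pi X,\ \alpha(u)).$$
For any control, recover $X$ by integrating $\dot X=\pi_1(u)$ from $X_{\rm in}$. By the invariance of $S$, the equality $y_1=0$ still implies $(X,\dot X)\in S$. The controls constructed for (16) still have $y_1=0$.

Let $\lambda(u)$ be the fifth coordinate of $b(10)$. It is the integral of an affine function of $u$. All the points $(\Pi X^\lambda,0)$ coincide, and this point is prescribed as the terminal state. A control reaching it has $X(10)=X^{\lambda(u)}$. Take the three criteria
$$y_1+\lambda,\qquad y_1-\lambda,\qquad y_2.$$

Let $u$ join the endpoints, with $y_1(u)=0$, $y_2(u)=25$ and $\lambda(u)\in[0,1]$. Suppose that $v$ is superior to $u$. Adding the first two inequalities gives $y_1(v)=0$, and then $\lambda(v)=\lambda(u)$ and $y_2(v)=0$. As before, such a $v$ exists exactly when $\lambda(u)\in\Lambda$. Equation (18) therefore holds for $\mathcal N_0$ and the closed set of these controls $u$, and Lemma 3 excludes an exact rule. ∎

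The number of inputs in Theorems 3 and 4 depends on $V$ and has not been minimized. By Theorem 1, a single scalar input never suffices.
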